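# Freeze and Release: A Framework for Online PCA with Near-Optimal Spectral Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In online principal component analysis, each arriving vector must be given a low-dimensional representation which is never revised. We determine, up to one logarithmic factor, how many dimensions are needed for an isometric copy of these representations to match the optimal rank-$k$ spectral error within a factor $1+\varepsilon$. A deterministic procedure achieves this in $O((k/\varepsilon)\log(k/\varepsilon))$ dimensions, on every prefix of every stream, without knowing the length, scale or conditioning of the data. Conversely, $\Omega(k/\varepsilon)$ dimensions are necessary, even with randomisation. The procedure has three parts: tracking very strong directions, freezing directions whose error reaches a moving threshold, and releasing old coordinates for reuse. At the cost of further logarithmic factors, a single embedding is competitive at all ranks simultaneously in the spectral, Frobenius and nuclear norms. At a slower rate, it is competitive in every unitarily invariant norm.

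## 1 Introduction

Principal component analysis (PCA) is used in two ways. Sometimes the object of interest is a *subspace*, which can be revised as data arrive. At other times it is the *representations* of the data points, which are handed to a downstream system and cannot be recalled. Boutsidis, Garber, Karnin and Liberty [1] formalised the second setting. Vectors $x_1,x_2,\ldots\in\mathbb R^d$ arrive in turn, and $z_n\in\mathbb R^\ell$ must be output before $x_{n+1}$ is seen. The error is $X-\Psi Z$, where $X$ and $Z$ hold the inputs and outputs as columns and $\Psi$ is an isometry chosen in hindsight.

Offline, the truncated singular value decomposition $X_{(k)}$ is the best rank-$k$ approximation in every unitarily invariant norm [2]. The spectral norm is the natural criterion when a low-rank signal is accompanied by diffuse noise of much larger total energy. We ask how large $\ell$ must be for an online embedding to compete with $X_{(k)}$ in this norm, subject to two requirements:

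1. *relative error*: on every prefix, $\|X-\Psi Z\|\le(1+\varepsilon)\sigma_{k+1}(X)$, however large $\sigma_1(X)$ is;
2. *fixed dimension*: $\ell$ depends only on $k$ and $\varepsilon$.

We show that the answer lies between constant multiples of $k/\varepsilon$ and $(k/\varepsilon)\log(k/\varepsilon)$.

A procedure which projects onto a growing subspace meets two obstacles. A direction which keeps gaining strength must be located ever more precisely, and this consumes coordinates indefinitely. Also, as $\sigma_{k+1}$ grows, coordinates must be reused, but discarding one can raise the error by a constant factor. We handle the first obstacle with a rotation of very small total length. We handle the second by showing that all old directions satisfying a short list of linear constraints can be discarded together at negligible cost.

**Related work.** The algorithm of [1] has squared Frobenius error $\|X-X_{(k)}\|_F^2+\varepsilon\|X\|_F^2$ in $O(k/\varepsilon^2)$ dimensions, given $\|X\|_F$. Bhaskara et al. [3] and Braverman et al. [4] obtain relative Frobenius error in $O(k\varepsilon^{-2}(\log n+\log\kappa)^4)$ dimensions, where $\kappa$ is a condition number of the stream.

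The closest work is that of Karnin and Liberty [5], who introduced the spectral criterion and measured it with the best linear decoder. They obtain the additive bound $\sigma_{k+1}^2+\varepsilon\sigma_1^2$ on the squared error. This takes $O(k/\varepsilon)$ dimensions when the target error is supplied in advance, and $O(k\varepsilon^{-2}\log n)$ when it is not. We replace the additive error by a relative one, remove the dependence on $n$, and obtain the optimal power of $\varepsilon$. Our lower bound also holds for their additive guarantee when the decoder is isometric and the target is not supplied.

Our freezing rule is the residual-eigenvector rule of [1, 5], with a moving threshold. The tracking step is related to Oja's rule [6] and to dynamical low-rank approximation [7], and its analysis uses standard identities for online ridge regression [8]. Regret minimisation [9], sketching [10] and consistent low-rank approximation [11] concern revisable subspaces, and are different problems.

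## 2 Freeze and Release

**Data.** We pass to continuous time by setting $x(t)=x_n$ for $t\in(n-1,n]$. A vector-valued function $f$ on $(0,t]$ is treated as a matrix $F$ with columns $f(u)$, that is, as an operator on $L^2(0,t]$. For example, $XF^\top=\int_0^t xf^\top$. Functions on shorter intervals are extended by zero. At integer times, $X_t$ has the same singular values as the data matrix.

**Model.** We construct a function $z(t)$ causally and output $z_n=\int_{n-1}^n z(t)\,dt$. The discrete residual is the continuous one restricted to step functions, so its singular values are no larger. We assume $\ell\le d$, since otherwise the data can be output unchanged.

**Procedure.** The parameters are an integer $m\ge2$ and a non-empty set of ranks $\mathcal K\subseteq\{1,\ldots,m\}$. For a large universal constant $C_0$, put
$$
q=m^{C_0},\qquad N=\lfloor 10|\mathcal K|\,m\log q\rfloor+1,\qquad \ell=5N+2m .
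$$
The threshold is the continuous, non-decreasing function
$$
\tau(t)=\min_{r\in\mathcal K}e^{r/m}\sigma_r(X_t),
$$
which satisfies $\tau(t)\ge\sigma_m(X_t)$. Time is divided into *epochs*. An epoch which starts at time $s$ ends when $\tau$ reaches $q\tau(s)$, and uses the ridge parameter $\Lambda=q^3\tau(s)^2$. Hence $q\tau^2\le\Lambda\le q^3\tau^2$ throughout it.

The procedure maintains:

- an *active subspace* $U\subseteq\mathbb R^d$, with projector $P$ and complement $Q=I-P$;
- *working features* $Y$, with columns in $U$;
- a *frame* $\Phi\in\mathbb R^{d\times d}$ with $\Phi^\top\Phi=P$, and a reference frame $V=PVP$;
- a positive semidefinite *monitor* $G$;
- a subspace $S\supseteq U$ and an isometry $J:S\to\mathbb R^\ell$, which assigns output coordinates.

We write
$$
H=YY^\top,\quad \bar H=H+\Lambda I,\quad M=XY^\top,\quad R=X-\Phi Y,\quad \tilde\Sigma=XX^\top-M\bar H^{-1}M^\top .
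$$
A subscript $s$ denotes the value at the start of the current epoch.

### 2.1 Tracking

The current feature is $y=\Phi^\top x$, and the output is $z=Jy$. Define
$$
D=(M+\Lambda V)\bar H^{-1},\qquad \tilde x=x-M\bar H^{-1}y .
$$
The frame and the monitor evolve according to
$$
\dot\Phi=(I-\Phi\Phi^\top)D\,\Gamma,\qquad \dot G=\tilde x\tilde x^\top,\qquad\text{where }\ \Gamma\bar H+\bar H\Gamma=(1+q^{1/4})\,yy^\top. \tag{1}
$$
This flow preserves $\Phi^\top\Phi=P$. Informally, the frame follows the ridge regression $D$ of the data on the features, and the monitor sees the data with its very strong directions clipped.

### 2.2 Freezing

Whenever $QGQ$ has a unit eigenvector $v$ with eigenvalue $\tau(t)^2$, we *freeze* $v$ at level $\tau(t)$. Choose a unit vector $v'\in U+\mathbb Rv$ which is orthogonal to the range of $\Phi$ and has $\langle v,v'\rangle\ge0$. Add $v'v^\top$ to both $\Phi$ and $V$, add $v$ to both $U$ and $S$, and extend $J$ isometrically.

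### 2.3 Release

At the end of an epoch, after any freezes which are due, put $\hat G=G+P_s\tilde\Sigma_sP_s$. Let $v_i$ be the vectors frozen in this epoch, at times $t_i$. Let $U'$ consist of the vectors of $U_s$ which are orthogonal to:

- **(a)** the $m$ leading eigenvectors of $H$;
- **(b)** all the vectors $YR^\top v_i$ and $G(t_i)v_i$;
- **(c)** the eigenvectors with non-negative eigenvalue of the Schur complement of $\hat G-\tau^2I$ on $U$.

The Schur complement exists because $\hat G-\tau^2I$ is negative definite on $U^\perp$. Let $P'$ project onto $U'$, and put $Q'=Q+P'$ and $Y'=P'Y$. Take a polar decomposition
$$
M':=Q'(R+Y')Y'^\top=W|M'|,
$$
where $W=WP'$ maps $U'$ isometrically into the range of $Q'$. Let $O$ be an orthogonal matrix with $OP=\Phi$ which is closest to $I$ in spectral norm. The map $\Theta=O(P-P'+W)$ is isometric on $U$. We make the simultaneous updates
$$
\begin{gathered}
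Y\leftarrow O(Y-Y'),\qquad U\leftarrow O(U\ominus U'),\qquad G\leftarrow O\hat GO^\top,\\
S\leftarrow\Theta U,\qquad J\leftarrow J\circ(\Theta|_U)^{-1}.
\end{gathered} \tag{2}
$$
The released features stay in the past outputs. For one epoch they are decoded as $OWY'$, a position in which they do not increase the error. After that they are negligible.

> **Algorithm 1: Freeze and Release**
>
> **Input:** a stream, an integer $m$, a set of ranks $\mathcal K$.
>
> 1. Until the first integer time at which the data have rank $m$, let $U=S$ be their span and take $y=x$. Then set $G=0$.
> 2. Start an epoch with $\Phi=V=P$.
> 3. Follow (1), freezing as in Section 2.2, until $\tau$ has grown by the factor $q$.
> 4. Apply (2) and return to step 2.
>
> **Output:** $z_n=\int_{n-1}^nJy(t)\,dt$.

## 3 Approximation theory

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Singular values are in decreasing order and are zero beyond the rank. The letters $c$ and $C$ denote positive universal constants.

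Our main theorem makes no assumption on the stream.

**Theorem 1.** *Algorithm 1 uses $\ell\le C|\mathcal K|\,m\log m$ dimensions. For every stream and every $n$, there is an isometry $\Psi:\mathbb R^\ell\to\mathbb R^d$ for which the residual $\Delta=X-\Psi Z$ on the first $n$ points satisfies*
$$
\|\Delta\|\le \min_{r\in\mathcal K}e^{(r+1)/m}\sigma_r(X). \tag{3}
$$
*If $m$ is a power of two and $\mathcal K=\{1,2,4,\ldots,m\}$, then the same residual satisfies, for all $1\le k\le cm/\log m$,*
$$
\|\Delta\|_\bullet\le\Big(1+\frac{Ck\log m}{m}\Big)\|X-X_{(k)}\|_\bullet\qquad\text{for }\bullet\in\{F,*\}, \tag{4}
$$
*and, for every unitarily invariant norm $\|\cdot\|_{\rm ui}$,*
$$
\|\Delta\|_{\rm ui}\le\Big(1+C\sqrt{\frac{k\log m}{m}}\Big)\|X-X_{(k)}\|_{\rm ui}. \tag{5}
$$

The proof is in Sections A and B of the appendix. Two choices of parameters give simpler statements. The first is $\mathcal K=\{k+1\}$ with $m=\lceil(k+2)/\log(1+\varepsilon)\rceil$. The second is the dyadic choice with $m$ of order $\ell/\log^2\ell$.

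**Corollary 1.**

*(i) For $k\ge1$ and $0<\varepsilon\le1/2$, a deterministic online embedding in $O((k/\varepsilon)\log(k/\varepsilon))$ dimensions satisfies $\|\Delta\|\le(1+\varepsilon)\sigma_{k+1}(X)$ on every prefix.*

*(ii) For every sufficiently large $\ell$, one deterministic online embedding in $\ell$ dimensions has the following approximation ratios on every prefix, simultaneously for all $1\le k\le c\ell/\log^3\ell$.*

| Norm | Ratio to the best rank-$k$ error |
|---|---|
| Spectral | $1+Ck\log^2(\ell)/\ell$ |
| Frobenius and nuclear | $1+Ck\log^3(\ell)/\ell$ |
| Any unitarily invariant norm | $1+C\sqrt{k\log^3(\ell)/\ell}$ |

### 3.1 A dimension–accuracy trade-off

The next theorem shows that part (i) is optimal up to its logarithm. It also shows that no deterministic algorithm improves the first two rows of the table by more than logarithmic factors.

**Theorem 2.**

*(i) Let $\varepsilon\le1/80$ and $d\ge100k^2/\varepsilon^2$. Suppose that a randomised online algorithm achieves $\min_\Psi\|X-\Psi Z\|\le(1+\varepsilon)\sigma_{k+1}(X)$, the minimum being over isometries, with probability at least $1/2$ on each fixed finite stream in $\mathbb R^d$. Then $\ell\ge k/(110\varepsilon)$.*

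*(ii) Let $k\le\ell<d$. In each of the Frobenius and nuclear norms, every deterministic online algorithm has worst-case ratio at least $1+k/(2\ell+2)$.*

The proof is in Section C. The streams used in part (i) have $\sigma_1^2\le2\sigma_{k+1}^2$, which is why that bound also covers the additive guarantee $\sigma_{k+1}^2+\varepsilon\sigma_1^2$.

## 4 Discussion

We have shown that making representations irrevocable costs a factor of about $1/\varepsilon$ in dimension when the error is measured in the spectral norm. This cost does not grow with the length or the dynamic range of the stream.

Three questions remain. First, a factor $\log(k/\varepsilon)$ separates our upper and lower bounds. It arises because we clip strong directions, and forget old ones, only across polynomially large changes of scale. Second, we do not know whether the square root in (5) is necessary. Third, our results concern dimension only. Algorithm 1 is explicit and needs only $O(d^2)$ real numbers of state, but it is defined in exact arithmetic through a differential equation, and we have not analysed a discretisation.

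# Appendix

## A Proof of Theorem 1

### A.1 Prerequisites

#### A.1.1 Additional notation

We write $O^*(a)$ for a scalar or operator of norm at most $C\ell^Ca$, where $C$ does not depend on $C_0$. Since $\ell\le CC_0m^3$, for each fixed $b>0$ we can make $O^*(q^{-b})$ smaller than $\ell^{-10}$, uniformly in $m\ge2$, by taking $C_0$ large. We use this for finitely many values of $b$, without further mention. Put $\eta=q^{-1/40}$.

#### A.1.2 Matrix inequalities

We use the following classical facts; see [12].

- Weyl's inequality: $\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B)$.
- The square root is monotone on positive semidefinite matrices.
- Suppose that decreasing non-negative sequences satisfy $\prod_{i\le r}a_i\le\prod_{i\le r}b_i$ for all $r$, and that $u\mapsto\psi(e^u)$ is convex and increasing. Then $\sum_{i\le r}\psi(a_i)\le\sum_{i\le r}\psi(b_i)$ for all $r$.
- Ky Fan's theorem: if $\sum_{i\le r}\sigma_i(A)\le\sum_{i\le r}\sigma_i(B)$ for all $r$, then $\|A\|_{\rm ui}\le\|B\|_{\rm ui}$ in every unitarily invariant norm.

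We also use the fact that the inertia of a symmetric matrix is the sum of the inertias of an invertible diagonal block and of its Schur complement.

#### A.1.3 Ridge identities

Define
$$
\mathcal L(A)=(X-AY)(X-AY)^\top+\Lambda(A-V)(A-V)^\top,\qquad h=\bar H^{-1}y,\qquad \nu=x-Dy .
$$
Completing the square and differentiating give, within an epoch,
$$
\mathcal L(A)=\mathcal L(D)+(A-D)\bar H(A-D)^\top,\qquad \dot D=\nu h^\top,\qquad \tfrac{d}{dt}\mathcal L(D)=\nu\nu^\top. \tag{6}
$$
A freeze adds $v'v^\top$ to each of $D$, $V$ and $\Phi$. It therefore leaves $R$, $\mathcal L(D)$, $D-\Phi$ and $V-\Phi$ unchanged.

The same identities with $V$ replaced by zero give
$$
\tfrac{d}{dt}\tilde\Sigma=\tilde x\tilde x^\top,\qquad \tilde\Sigma\preceq RR^\top+\Lambda I,\qquad \tilde\Sigma=X\Omega X^\top\preceq XX^\top, \tag{7}
$$
where $\Omega=I-Y^\top\bar H^{-1}Y=(I+Y^\top Y/\Lambda)^{-1}$. Finally, $\nu=\tilde x-\Lambda Vh$, so $Q\nu=Q\tilde x$.

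### A.2 Setup

Before the first epoch the embedding is exact. Afterwards, we decompose the outputs as
$$
Z=J(Y+Y^\circ)+Z^\circ. \tag{8}
$$
Initially $Y^\circ$ and $Z^\circ$ are zero. At a release we add $JY^\circ$ to $Z^\circ$, using the old $J$, and then set $Y^\circ=OWY'$. By (2), this preserves (8).

We keep a list of the pairs $(v_i,\tau_i)$ of frozen vectors and their levels, in order of freezing. At a release we retain only the pairs from the epoch just ended, and multiply their vectors by $O$. The listed vectors are orthonormal and lie in $U$. Define the *ideal residual covariance*
$$
E=\sum_i\tau_i^2v_iv_i^\top+QGQ .
$$
A freeze does not change $E$, so within an epoch
$$
E_t=E_s+\int_s^t(Q\tilde x)(Q\tilde x)^\top. \tag{9}
$$

We prove by induction that the following hold at the start of each epoch, with $\tau=\tau(s)$.

- **(I1)** $\dim U\le3N+2m$, $\ \dim S\le4N+2m$, $\ \|QGQ\|<\tau^2$ and $\|G\|\le4q\tau^2$.
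- **(I2)** $RR^\top\preceq E+\eta\tau^2I$ and $\|RY^\top\bar H^{-1/2}\|\le\eta\tau$.
- **(I3)** For each listed pair, $w^\top Gw\ge\tau_i^2\langle w,v_i\rangle^2$ for all $w\in\operatorname{span}(v_j:j\ge i)+U^\perp$.
- **(I4)** There are $F$ and $F_0$ with $G=FF^\top$, $\ F_0F_0^\top\preceq\tilde\Sigma$, and $\sigma_r(F-F_0)\le\eta(\sigma_r(X)+\tau)$ for all $r$.
- **(I5)** $\|Z^\circ\|\le\eta\tau$, $\ \|Y^\circ\|\le3\tau$, $\ \|YY^{\circ\top}\|\le9\tau^2$, and
$$
RY^{\circ\top}+Y^\circ R^\top-Y^\circ Y^{\circ\top}\succeq-\eta\tau^2I .
$$

They hold in the first epoch, where $R$ and $G$ vanish and the list is empty. Given (I1), the freezing rule ensures that $E_t\preceq\tau(t)^2I$ throughout the epoch.

### A.3 Technical propositions

In each proposition we assume (I1)–(I5) at time $s$, let $t$ be a time in the same epoch, and write $\tau=\tau(t)$. The proofs are in Section B.

The first proposition says that the frame barely moves, and that the true residual is nonetheless controlled by the ideal one. We define $O$ at every time as in Section 2.3.

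**Proposition 1.** *Suppose that at most $N$ freezes have occurred in the epoch, and put $\zeta=\eta\tau(s)+q^{-1/8}\tau$. Then*
$$
\Phi-P=O^*(q^{-1/4}),\qquad O-I=O^*(q^{-1/4}),\qquad (D-\Phi)\bar H^{1/2}=O^*(\zeta),
$$
$$
RR^\top+\Lambda(\Phi-V)(\Phi-V)^\top\preceq E+O^*(\zeta\tau)I. \tag{10}
$$
*In particular, $\|R\|$ and $\sqrt\Lambda\|\Phi-V\|$ are at most $2\tau$, and $\|\tilde\Sigma\|$ and $\|G\|$ are at most $2\Lambda$.*

The second compares the spectra of $E$, $G$ and $X$. Let $\xi_i$ and $\gamma_i$ be the singular values of $E^{1/2}$ and $G^{1/2}$.

**Proposition 2.** *For all $i,r\ge1$,*
$$
\prod_{j\le r}\xi_j\le\prod_{j\le r}\gamma_j,\qquad\qquad \gamma_{i+r-1}\le\sigma_i(X)+\eta(\sigma_r(X)+\tau).
$$

The third shows that the hypothesis of Proposition 1 always holds. It also gives $\dim S\le\ell$, so that $J$ can always be extended.

**Proposition 3.** *Fewer than $N$ freezes occur in an epoch.*

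The fourth closes the induction.

**Proposition 4.** *Conditions (I1)–(I5) hold after the release.*

The last returns to the actual outputs.

**Proposition 5.** *There is an isometry $\Psi$ such that $\sigma_i(X-\Psi Z)\le\xi_i+\ell^{-10}\tau$ for all $i$.*

### A.4 Bounding the norms

Since $\xi_1\le\tau$, Proposition 5 gives (3).

Now take the dyadic choice of $\mathcal K$ and write $\sigma_i=\sigma_i(X)$. Every $i\le m$ has an element of $\mathcal K$ in $[i,2i)$, so
$$
\tau\le e^{2i/m}\sigma_i\qquad(i\le m). \tag{11}
$$
Put $\delta=\ell^{-4}\sigma_{k+1}$. Propositions 2 and 5, together with (11), give
$$
\sigma_i(\Delta)\le\xi_i+\delta,\qquad\gamma_{i+k}\le\sigma_i+\delta .
$$

Fix $p\in\{1,2\}$. Let $\psi(u)=u^p$ for $u\le\tau$, and $\psi(u)=\tau^p(1+p\log(u/\tau))$ for $u>\tau$. Then $\psi(u)\le u^p$, and $u\mapsto\psi(e^u)$ is convex and increasing. We apply Proposition 2 and use $\gamma_1\le q^2\tau$ for the first $2k$ terms. This gives
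$$
\sum_{i\le r}\xi_i^p\le\sum_{i\le r}\psi(\gamma_i)\le k'\tau^p+\sum_{i\le r}(\sigma_{k+i}+\delta)^p,\qquad k':=2k(1+4\log q).
$$

Define $\alpha_r^p=\sum_{i\le r}\sigma_i(\Delta)^p$ and $\beta_r^p=\sum_{i\le r}\sigma_{k+i}^p$. For $r\le\ell^2$, Minkowski's inequality gives
$$
\alpha_r\le(\beta_r^p+k'\tau^p)^{1/p}+2\ell^2\delta .
$$
Let $k\le r_0\le m/2$. By (11), $\beta_r^p\ge e^{-4}r_0\tau^p$ whenever $r\ge r_0$. Hence, for $r_0\le r\le\ell^2$,
$$
\alpha_r\le(1+Ck'/r_0)\,\beta_r. \tag{12}
$$
For $r>\ell^2$ we use $\sigma_i(\Delta)\le\sigma_{i-\ell}$, which holds because $Z$ has rank at most $\ell$. It gives
$$
\alpha_r^p-\alpha_{\ell^2}^p\le\beta_r^p-\beta_{\ell^2}^p+2\ell\,\sigma_{\ell^2-\ell}^p\le\beta_r^p-\beta_{\ell^2}^p+\frac{C}{\ell}\beta_r^p .
$$
Thus (12) holds for all $r\ge r_0$. Taking $r_0=m/2$ and $r$ large proves (4).

For (5), take $p=1$ and $r_0=\lceil\sqrt{k'm}\rceil$, which lies in $[k,m/2]$ when $c$ is small. For $r\ge r_0$ we use (12). For $r<r_0$, (11) gives
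$$
\alpha_r\le r(\tau+\delta)\le(e^{4r_0/m}+1/\ell)\beta_r .
$$
In both cases $\alpha_r\le(1+C\sqrt{k'/m})\beta_r$, and Ky Fan's theorem completes the proof. ∎

## B Proofs of the technical propositions

### B.1 Proof of Proposition 1

Let $L=\int_s^t\|\dot\Phi\|$. We assume that $L\le q^{-1/5}$, and prove the claims together with the stronger bound $L=O^*(q^{-1/4})$. Since $L$ is continuous in $t$ and starts at zero, the assumption then holds throughout.

**The lag of the frame.** Put $B=D-\Phi$ and $\Pi=I-\Phi\Phi^\top$, so that $\dot\Phi=\Pi B\Gamma$. Define
$$
K=B\bar HB^\top,\qquad K_\perp=\Pi K\Pi,\qquad K_\parallel=\Phi^\top K\Phi,\qquad f=\Pi By,\qquad g=\Phi^\top By .
$$
Since $y=\Phi^\top x$, we have $\Phi^\top\nu=-g$. Set
$$
\kappa^2=\sup_{[s,t]}\|K\|,\qquad a^2=\Big\|\int_s^t\nu\nu^\top\Big\|,\qquad b^2=\int_s^t\|g\|^2 .
$$
At time $s$ we have $B=RY^\top\bar H^{-1}$, so $\|K_s\|\le\eta^2\tau(s)^2$ by (I2).

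Between freezes, (6) gives
$$
\tfrac d{dt}(\Pi B)=\dot\Pi B+\Pi\nu h^\top-\Pi B\Gamma,\qquad \tfrac d{dt}(\Phi^\top B)=\dot\Phi^\top B-gh^\top .
$$
Using the equation for $\Gamma$, we obtain
$$
\begin{aligned}
\dot K_\perp&=\dot\Pi K\Pi+\Pi K\dot\Pi+(\Pi\nu)f^\top+f(\Pi\nu)^\top-q^{1/4}ff^\top\\
&\preceq4\kappa^2\|\dot\Phi\|I+q^{-1/4}(\Pi\nu)(\Pi\nu)^\top,\\[2pt]
\dot K_\parallel&=\dot\Phi^\top K\Phi+\Phi^\top K\dot\Phi-gg^\top .
\end{aligned}
$$
At a freeze, $K$ is unchanged, $\|K_\perp\|$ does not increase, and $\operatorname{tr}K_\parallel$ increases by $v'^\top Kv'\le\|K_\perp\|$. There are fewer than $\ell$ freezes, and $\Pi\nu=\nu+\Phi g$. Therefore
$$
\sup\|K_\perp\|\le\eta^2\tau(s)^2+\ell q^{-1/4}(a+b)^2+4L\kappa^2,
$$
$$
\max\{\sup\operatorname{tr}K_\parallel,\ b^2\}\le\ell\eta^2\tau(s)^2+\ell\sup\|K_\perp\|+2\ell L\kappa^2 .
$$
Also $\|K\|\le2\|K_\perp\|+2\operatorname{tr}K_\parallel$. Absorbing the terms in $\kappa$ and $b$ on the right gives
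$$
\kappa+b=O^*\big(\eta\tau(s)+q^{-1/8}a\big). \tag{13}
$$

**The innovations.** At time $u$ we have $\Phi-V=\int_s^u\dot\Phi$. In particular, $\|V^\top w\|\ge\|w\|/2$ for $w\in U$, and so
$$
\|P\nu\|\le2\|V^\top\nu\|\le2\|g\|+2\|(\Phi-V)^\top\nu\| .
$$
By Minkowski's integral inequality,
$$
\Big(\int_s^t\|(\Phi-V)^\top\nu\|^2\Big)^{1/2}\le\int_s^t\Big(\int_{u'}^t\|\dot\Phi(u')^\top\nu(u)\|^2du\Big)^{1/2}du'\le\sqrt\ell\,La .
$$
Since $Q\nu=Q\tilde x$, the functions $\nu$ and $Q\tilde x$ differ by at most $2b+2\sqrt\ell La$ in $L^2(s,t]$. By (9), the operator with columns $Q\tilde x$ has norm at most $\tau$. Together with (13), this gives $a\le2\tau$. It follows that $\kappa+b=O^*(\zeta)$ and
$$
\int_s^t\nu\nu^\top=E_t-E_s+O^*(\zeta\tau).
$$
By (6), the left side of (10) is $\mathcal L(\Phi)=\mathcal L(D)+K$, and $\mathcal L(D)\preceq R_sR_s^\top+\int_s^t\nu\nu^\top$. Now (I2) proves (10). The bounds on $\tilde\Sigma$ and on $G=G_s+\tilde\Sigma-\tilde\Sigma_s$ follow from (7) and (I1).

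**The length of the path.** The solution of the equation for $\Gamma$ is
$$
\Gamma=(1+q^{1/4})\int_0^\infty e^{-u\bar H}yy^\top e^{-u\bar H}\,du .
$$
For continuous $\phi\ge0$ we have
$$
\int_s^ty^\top\phi(\bar H)y\le\ell\int_\Lambda^\infty\phi(\lambda)\,d\lambda .
$$
Indeed, the integrand on the left is the time derivative of $\sum_i\int_\Lambda^{\lambda_i(\bar H)}\phi$, and $H$ has rank at most $\ell$. Using $\lambda^{-1}\le(\Lambda\lambda)^{-1/2}$ for the second bound, we get
$$
\int_s^t\|e^{-u\bar H}y\|^2\le\frac{\ell e^{-2u\Lambda}}{2u},\qquad \int_s^t\|\bar H^{-1/2}e^{-u\bar H}y\|^2\le\frac{C\ell}{\sqrt{u\Lambda}} .
$$
Now $\|\dot\Phi\|\le\kappa\|\bar H^{-1/2}\Gamma\|$, so the Cauchy–Schwarz inequality gives
$$
L\le C\ell q^{1/4}\kappa\,\Lambda^{-1/4}\int_0^\infty u^{-3/4}e^{-u\Lambda}du\le\frac{C\ell q^{1/4}\kappa}{\sqrt\Lambda}\le C\ell q^{-1/4}.
$$
The last step uses $\kappa\le\tau$ and $\Lambda\ge q\tau^2$.

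**The position of the frame.** Just before a freeze, $\Phi^\top v'=0$ implies $\|Pv'\|\le2\|V^\top v'\|\le2L$, so $\|v'-v\|\le4L$. Hence $\|\Phi-P\|\le(1+4\sqrt\ell)L$. Finally, $\|\Pi Q-Q\|\le\|\Phi-P\|$. Adding the polar factor of $\Pi Q$ to $\Phi$ therefore gives an orthogonal matrix within $3\|\Phi-P\|$ of $I$, which bounds $O-I$. ∎

### B.2 Proof of Proposition 2

Property (I3) persists through the epoch. Indeed, $G$ increases, a freeze does not change the spaces attached to earlier pairs, and a newly frozen vector is an eigenvector of $QGQ$. The property also holds if we append to the list an eigenbasis of $QGQ$ on $U^\perp$, with the square roots of the eigenvalues as levels. The levels in this extended list include all the non-zero $\xi_j$.

Take any $r$ vectors from the extended list. By (I3), the distance from $G^{1/2}v_i$ to the span of the later vectors $G^{1/2}v_j$ is at least $\tau_i$. The compression of $G$ to the chosen vectors thus has determinant at least the product of their squared levels. By interlacing, this determinant is at most $\prod_{j\le r}\gamma_j^2$. This proves the first claim.

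Let $\tilde X$ have columns $\tilde x(u)$ for $s<u\le t$. Then $[F,\tilde X]$ is a factor of $G_t$. By (I4) and (7),
$$
[F_0,\tilde X][F_0,\tilde X]^\top\preceq\tilde\Sigma_t\preceq XX^\top .
$$
The second claim follows from Weyl's inequality and (I4). ∎

### B.3 Proof of Proposition 3

Suppose that $N$ freezes occur, and stop at the $N$th, so that Proposition 1 applies. Assign each freeze to a rank $r\in\mathcal K$ which attains the minimum defining $\tau$ at that time. Fix $r$, and number its freezes $1,\ldots,n_r$, with vectors $v_i$, times $t_i$ and levels $\tau_i$.

Let $F_t=[F,\tilde X]$ as above, and put $a_i=F_{t_i}^\top v_i/\tau_i$, extended by zero. For $j>i$ we have $v_j^\top G(t_i)v_i=0$. Consequently the $a_i$ are orthonormal, and the matrix with entries
$$
T_{ji}=v_j^\top F_ta_i=v_j^\top G(t_i)v_i/\tau_i
$$
is upper triangular with diagonal $(\tau_i)$.

The leading $i\times i$ block $T^{(i)}$ is a compression of $F_{t_i}$. Put $p=2r-1$. Since $\sigma_r(X_{t_i})=e^{-r/m}\tau_i$, Proposition 2 gives
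$$
\sigma_{p+1}(T^{(i)})\le\gamma_{2r-1}(t_i)\le(e^{-r/m}+2\eta)\tau_i\le e^{-r/(2m)}\tau_i .
$$

Let $\pi_i$ be the product of the $p$ largest singular values of $T^{(i)}$. For $i>p$, compress $T^{(i)}$ to the $p$ leading left and right singular vectors of $T^{(i-1)}$, together with the last coordinate. The result is triangular with determinant $\pi_{i-1}\tau_i$. Hence
$$
\pi_i\,\sigma_{p+1}(T^{(i)})\ge\pi_{i-1}\tau_i,\qquad\text{so that}\qquad\pi_i\ge e^{r/(2m)}\pi_{i-1}.
$$
If $n_r\ge p$, then $\pi_p\ge\tau(s)^p$ and $\pi_{n_r}\le(2\Lambda)^{p/2}$. In all cases, therefore,
$$
n_r\le p+\frac{mp}{r}\log(2q^3)\le10m\log q .
$$
Summing over $r\in\mathcal K$ gives fewer than $N$ freezes, a contradiction. ∎

### B.4 Proof of Proposition 4

Unmarked symbols refer to the state just before the release, and a superscript $+$ marks the state just after it. We have $\tau=q\tau(s)$, $\Lambda=q\tau^2$ and $\zeta\le2q^{-1/8}\tau$. Put $\omega=q^{-1/16}$.

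Since $\|P_sEP_s\|\le\tau(s)^2$, inequality (10) shows that the residual in the old directions is negligible:
$$
P_sR=O^*(\omega\tau). \tag{14}
$$
Also $\sigma_{m+1}(Y)\le\sigma_m(X)+\|R\|\le3\tau$. Constraint (a) therefore gives
$$
\|Y'\|\le3\tau,\qquad\|HP'\|\le9\tau^2. \tag{15}
$$

**Condition (I4).** Put
$$
\hat F=[F,\ P_s\tilde\Sigma_s^{1/2},\ \tilde X],\qquad \hat F_0=[0,\ \tilde\Sigma_s^{1/2},\ \tilde X].
$$
These are factors of $\hat G$ and $\tilde\Sigma$ respectively. We have $\|F\|\le2\sqrt q\,\tau(s)$ and $\|Q_s\tilde\Sigma_s^{1/2}\|\le\|Q_sX_s\|\le\|R_s\|\le2\tau(s)$. Hence
$$
\|\hat F-\hat F_0\|\le4q^{-1/2}\tau. \tag{16}
$$
Take $F^+=O\hat F$ and $F_0^+=\hat F_0$. The release decreases $Y^\top Y$ and increases $\Lambda$, so $\tilde\Sigma\preceq\tilde\Sigma^+$ by (7). Moreover,
$$
F^+-F_0^+=O(\hat F-\hat F_0)+(O-I)\hat F_0,\qquad \sigma_r(\hat F_0)\le\sigma_r(X).
$$
With Proposition 1, this proves (I4).

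**Condition (I1).** Let $r\le m$ attain the minimum defining $\tau$. By (16), $\sigma_r(\hat F)\le(e^{-1/m}+4q^{-1/2})\tau<\tau$. So $\hat G-\tau^2I$ has fewer than $m$ non-negative eigenvalues, and the same is true of its Schur complement.

Constraints (a)–(c) thus number at most $2N+2m$. This gives $\dim U^+\le3N+2m$, and $\dim S^+=\dim U\le4N+2m$.

By (c), the Schur complement is negative definite on $U'$. Hence $\hat G-\tau^2I$ is negative definite on $U'+U^\perp$, that is,
$$
\|Q'\hat GQ'\|<\tau^2. \tag{17}
$$
Since $Q^+=OQ'O^\top$, this is the third claim. Finally, $\|\hat G\|\le4\Lambda=4q\tau^2$.

**Condition (I3).** Let $v_i$ be frozen in this epoch, and let $w=\alpha v_i+w'$ with $w'\in\operatorname{span}(v_j:j>i)+U^\perp+U'$. The freezing rule and constraint (b) give $w'^\top G(t_i)v_i=0$. Therefore
$$
w^\top\hat Gw\ge w^\top G(t_i)w\ge\alpha^2\tau_i^2 .
$$
Conjugating by $O$ proves (I3).

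**The released features.** Put $H'=Y'Y'^\top$ and $A=RY'^\top$. Constraint (b) says that $v_i^\top A=0$ for every vector frozen in this epoch. With (14), this gives
$$
A=QA+O^*(\omega\tau^2). \tag{18}
$$
We claim that the monitor already contains these blocks:
$$
P'\hat GP'=H'+O^*(\omega\tau^2),\qquad Q\hat GP'=QA+O^*(\omega\tau^2). \tag{19}
$$
By (16) and (17), we have $\|Q'X\Omega^{1/2}\|\le2\tau$, and it suffices to prove (19) with $\tilde\Sigma=X\Omega X^\top$ in place of $\hat G$.

The definition of $D$ gives
$$
RY^\top=(D-\Phi)\bar H+\Lambda(\Phi-V). \tag{20}
$$
Multiply on the right by $P'$. Since $U'\subseteq U_s$, we have $VP'=P'$. Using (15) and Proposition 1, we obtain
$$
\sqrt\Lambda\,\|\Phi P'-P'\|\le\frac{6\tau^2}{\sqrt\Lambda}+O^*(\zeta)=O^*(q^{-1/8}\tau).
$$
Now $P'\Phi-P'=(P'-\Phi P')^\top\Phi$ and $\|Y\Omega^{1/2}\|\le\sqrt\Lambda$. Writing $X=R+\Phi Y$ and using (14), we get
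$$
P'X\Omega^{1/2}=Y'\Omega^{1/2}+O^*(\omega\tau).
$$
It follows that, up to $O^*(\omega\tau^2)$,
$$
P'\tilde\Sigma P'=Y'\Omega Y'^\top,\qquad Q\tilde\Sigma P'=QR\,\Omega Y'^\top+Q\Phi\,Y\Omega Y'^\top .
$$
By (15),
$$
\|(I-\Omega)Y'^\top\|=\|Y^\top\bar H^{-1}HP'\|\le\frac{9\tau^2}{\sqrt\Lambda},\qquad \|Y\Omega Y'^\top\|=\|\Lambda\bar H^{-1}HP'\|\le9\tau^2 .
$$
Since $\|Q\Phi\|\le\|\Phi-P\|$, this proves (19).

**Condition (I2).** We have $R^+=R+OY'=R+Y'+O^*(q^{-1/4}\tau)$. The pairs leaving the list contribute at most $\tau(s)^2$ to $E$ in norm. With the sum taken over the pairs of this epoch, (10), (18) and (19) give
$$
\begin{aligned}
R^+R^{+\top}&=RR^\top+A+A^\top+H'+O^*(\omega\tau^2)\\
&\preceq\sum_i\tau_i^2v_iv_i^\top+Q'\hat GQ'+O^*(\omega\tau^2)I .
\end{aligned}
$$
The first two terms of the last line add up to $O^\top E^+O$. This has norm at most $\tau^2$, so it equals $E^+$ up to $O^*(q^{-1/4}\tau^2)$. This proves the first part of (I2).

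For $w\in U\ominus U'$, equations (15) and (20) and Proposition 1 give
$$
\begin{aligned}
\|R^+Y^\top w\|&\le O^*(\zeta)\|\bar H^{1/2}w\|+(2\tau\sqrt\Lambda+9\tau^2)\|w\|\\
&\le O^*(q^{-1/8}\tau)\big(\|Y^\top w\|^2+q^2\Lambda\|w\|^2\big)^{1/2}.
\end{aligned}
$$
Since $\Lambda^+=q^2\Lambda$ and $Y^\top w=Y^{+\top}Ow$, this is the second part.

**Condition (I5).** We have $\|Z^{\circ+}\|\le(\eta+3)\tau(s)\le\eta\tau$. The next two bounds follow from (15).

For the last, (18) gives
$$
(R+Y')Y'^\top=M'+O^*(\omega\tau^2),\qquad P'M'=H'+O^*(\omega\tau^2).
$$
The second identity implies $H'^2\preceq M'^\top M'+O^*(\omega\tau^4)I$. Taking square roots,
$$
H'\preceq|M'|+O^*(\sqrt\omega\,\tau^2)I .
$$
Up to $O^*(\omega\tau^2)$, the matrix in the last part of (I5) equals
$$
M'W^\top+WM'^\top-WH'W^\top=W(2|M'|-H')W^\top\succeq-O^*(q^{-1/32}\tau^2)I .
$$
As $\eta=q^{-1/40}$, condition (I5) follows. ∎

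### B.5 Proof of Proposition 5

Extend $J^{-1}$ to an isometry $\bar J:\mathbb R^\ell\to\mathbb R^d$, and let $\Psi=O\bar J$. By (8), (I5) and Proposition 1,
$$
X-\Psi Z=R-OY^\circ-\Psi Z^\circ=R-Y^\circ+O^*(\eta\tau).
$$
Since $Y^\circ$ is supported on $(0,s]$,
$$
RY^{\circ\top}=R_sY^{\circ\top}-(\Phi-P)Y_sY^{\circ\top}=R_sY^{\circ\top}+O^*(q^{-1/4}\tau^2).
$$
Thus (I5) and (10) give $(R-Y^\circ)(R-Y^\circ)^\top\preceq E+O^*(\eta\tau^2)I$. It follows that $\sigma_i(X-\Psi Z)\le\xi_i+O^*(\sqrt\eta\,\tau)$ for all $i$. ∎

## C Proof of Theorem 2

### C.1 The spectral norm

We may assume that $\ell\le k/\varepsilon$. Put $g=80\varepsilon$. We construct a random stream, independent of the algorithm, in $n_0$ rounds. Round $j$ has level $\lambda=(1+g)^j$ and two steps:

1. Present multiples of the coordinate vectors $e_i$ which bring $XX^\top$ up to $\lambda I$.
2. Choose a uniformly random $k$-subset $\mathcal I$ of the coordinates, and present $\sqrt{g\lambda}\,e_i$ for each $i\in\mathcal I$.

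At the end of the round, $\sigma_{k+1}^2=\lambda$ and $\sigma_1^2=(1+g)\lambda$, so the next round can proceed.

Let $X$ and $Z$ hold all the inputs and outputs before step 2, and let $Z_{\rm new}$ hold the outputs during it. Let $\Pi$ project onto the row space of $Z$. Then $\|X\Pi\|_F^2\le\ell\lambda$, so the rows in $\mathcal I$ satisfy
$$
\mathbb E\|X_{\mathcal I}\Pi\|_F^2\le k\ell\lambda/d\le\varepsilon\lambda/100 .
$$
Call the round *good* if $\|X_{\mathcal I}\Pi\|^2\le\varepsilon\lambda$ and the algorithm meets its guarantee on the prefix which ends with this round. Each round is good with probability at least $0.49$.

In a good round, let $\Psi$ be an isometry meeting the guarantee. For a unit vector $u$ supported on $\mathcal I$, put $b=\Psi^\top u$. Then
$$
\|X^\top u-Z^\top b\|^2+\|\sqrt{g\lambda}\,u_{\mathcal I}-Z_{\rm new}^\top b\|^2\le(1+3\varepsilon)\lambda .
$$
The first term equals
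$$
\lambda-2\langle\Pi X^\top u,Z^\top b\rangle+\|Z^\top b\|^2\ \ge\ \lambda-2\varepsilon\lambda+\tfrac12\|Z^\top b\|^2 .
$$
Consequently,
$$
\|Z^\top b\|^2+\varepsilon\lambda\|b\|^2\le11\varepsilon\lambda,\qquad\|Z_{\rm new}^\top b\|^2\ge(\sqrt{80}-\sqrt5)^2\varepsilon\lambda=45\varepsilon\lambda .
$$
In particular, $u\mapsto b$ is injective. Step 2 therefore multiplies the quadratic form $ZZ^\top+\varepsilon\lambda I$ by at least $5$ on a $k$-dimensional subspace.

Consider the potential $\log\det(I+ZZ^\top/(\varepsilon\lambda))$, computed from all outputs so far. New outputs never decrease it. By the min–max principle, step 2 of a good round increases it by at least $k\log5$. Passing to the next level decreases it by at most $\ell g$.

At the end of a good round, the guarantee forces the output matrix to have norm at most $3\sqrt\lambda$. The potential is then at most $\ell\log(1+9/\varepsilon)$. Evaluating it at the last good round and taking expectations gives
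$$
0.49\,n_0\,k\log5\le\ell\log(1+9/\varepsilon)+80\varepsilon\ell\,n_0 .
$$
Letting $n_0\to\infty$ proves $\ell\ge k/(110\varepsilon)$. ∎

### C.2 The Frobenius and nuclear norms

Work in a fixed subspace of dimension $\ell+1$. At each step, present a unit vector orthogonal to the $\ell$ columns of the current matrix $XZ^\top$. By induction, $(XZ^\top)^\top(XZ^\top)=ZZ^\top$. Hence $\|X\Pi\|\le1$, where $\Pi$ projects onto the row space of $Z$.

Let $\|\cdot\|_p$ denote the nuclear norm for $p=1$ and the Frobenius norm for $p=2$. For every $\Psi$,
$$
\|X-\Psi Z\|_p\ge\|X(I-\Pi)\|_p\ge\|X\|_p-\ell .
$$
Since $X$ has rank at most $\ell+1$,
$$
\|X-X_{(k)}\|_p\le\Big(1-\frac k{\ell+1}\Big)^{1/p}\|X\|_p .
$$
After $n$ steps, $\|X\|_p\ge\sqrt n$. Letting $n\to\infty$ shows that the worst-case ratio is at least
$$
\Big(1-\frac{k}{\ell+1}\Big)^{-1/2}\ge1+\frac{k}{2\ell+2}.\qquad∎
$$
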